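\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\sz}[1]{\langle #1\rangle}
\DeclareMathOperator{\rep}{rep}
\DeclareMathOperator{\sg}{sg}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Period counting for reparameterized periodic functions\\ up to the optimal noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An unknown periodic function is observed over $N$ periods, through an unknown change of time and with noise of amplitude $\epsilon$. Bonis, Chazal, Michel and Reise recover $N$ when the function is scalar, has finitely many extrema and a non-degenerate persistence diagram, and $\epsilon<\delta/6$, where $\delta$ is the separation of that diagram. We remove all three assumptions on the function. For any continuous function with values in a normed space, we recover $N$ as soon as $\epsilon$ is below an absolute constant times the Fr\'echet distance from one period to the set of repeated curves. This is optimal up to the constant. Under the original assumptions, our estimator tolerates every $\epsilon<\delta/4$, and no estimator tolerates $\delta/4$. The main tool is a stable version, for the Fr\'echet distance, of the uniqueness of the primitive root of a word. We also give a polynomial-time variant and treat a non-integer number of periods.
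\end{abstract}

\section{Introduction}

We revisit the period counting problem of Bonis, Chazal, Michel and Reise \cite{BCMR}. Let $E$ be a normed space, and suppose that we observe
\begin{equation}\label{eq:model}
S:[0,1]\to E,\qquad S=f\circ\gamma+W,\qquad \|W\|_\infty\le\epsilon .
\end{equation}
Here $f:\R\to E$ is continuous and one-periodic, $\gamma$ is an increasing homeomorphism from $[0,1]$ onto $[0,N]$ with $N\in\N^*$, and $W$ is continuous. Only $S$ and $\epsilon$ are known.

\begin{problem}\label{pb:count}
Recover $N$ exactly, without genericity assumptions on $f$.
\end{problem}

\begin{problem}[Noise threshold]\label{pb:threshold}
Determine from one period of $f$ how large $\epsilon$ may be in Problem~\ref{pb:count}.
\end{problem}

One obstruction is easy to see. If a period of $f$ is close to a curve that repeats itself $k\ge2$ times, noise can make $N$ periods look like $kN$. Other confusions are conceivable. For instance, $N$ periods of $f$ might resemble $N+1$ periods of another function, with an alignment that drifts slowly along the record. We show that, up to an absolute constant, the first obstruction is the only one.

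\subsection{Related literature}

The closest result is \cite[Proposition 5]{BCMR}. It concerns $E=\R$ and functions with finitely many local extrema per period. Let $\mu_f$ be the persistence diagram of the sublevel sets of $f$ on the circle. The function is called \emph{non-degenerate} if the multiplicities in $\mu_f$ have greatest common divisor one. Its \emph{separation} $\delta$ is the least sup-norm distance from a point of $\mu_f$ to a different point or to the diagonal. For non-degenerate $f$, the estimator of \cite{BCMR} at scale $\tau$ returns $N$ if $2\epsilon<\tau<\delta/3$. That paper lists multivariate signals and non-integer $N$ among the cases it leaves open.

Reise, Michel and Chazal \cite{RMC} later allowed incomplete periods, with the aim of estimating a signature of $f$ rather than $N$. Schindler et al.\ \cite{Sch} estimate recurrence times of multivariate signals from the diagrams of scalar surrogates, and prove that these diagrams are stable. We know of no exact recovery guarantee for general $f$ in \eqref{eq:model}.

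We work with the Fr\'echet distance \cite{AG}, which appears in persistence theory as the natural pseudo-distance \cite{FL}. Our main tool is modelled on a classical fact about words \cite{LS,FW}: if $a^N=b^M$, then $a$ and $b$ are powers of one word. Period recovery for corrupted words has been studied when the number of errors is limited, see for example \cite{Koc}. In \eqref{eq:model}, every value may be perturbed and time may be distorted arbitrarily.

Our proof borrows two classical ideas. Ordering the translates of a curve by taking maxima comes from Aubry--Mather theory \cite{Ban}. Patching homeomorphisms and passing to a quotient on which a group acts freely come from the theory of ordered permutation groups \cite{Gla}.

\subsection{Practical motivation}

In the application of \cite{BCMR}, $S$ is the magnetic field near a wheel and $N$ counts its revolutions. A single small ripple in $f$ makes $\delta$ small, even when the revolutions remain plainly visible. Moreover, the field is a vector, and a recording rarely stops after a whole number of turns. These features call for a guarantee that depends only on the coarse shape of $f$.

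\subsection{Contributions}

Theorem~\ref{thm:roots} is the stable version of the fact about words, with a constant that depends on neither the curves, the exponents nor the dimension. In Section~\ref{sec:noiseless}, we introduce the distance $\rho(f)$ from one period to the repeated curves. Theorem~\ref{thm:main} solves Problem~\ref{pb:count} for $\epsilon$ up to a constant times $\rho(f)$, and replaces $\delta/6$ by $\delta/4$ in the setting of \cite{BCMR}. Proposition~\ref{prop:sharp} gives the converse statements, which settles Problem~\ref{pb:threshold} up to a constant factor. Section~\ref{sec:practical} deals with computation and with incomplete periods.

\section{Distance to repeated curves}

The Fr\'echet distance between continuous paths $P,Q$, defined on compact intervals, is
\[
d_F(P,Q)=\inf_\chi\|P-Q\circ\chi\|_\infty ,
\]
where $\chi$ ranges over the increasing homeomorphisms between their domains. It is a pseudo-metric. Inserting a constant piece into a path does not affect it, and the distance between two concatenations is at most the largest distance between corresponding pieces.

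For a one-periodic $g$ and $R>0$, we write $g_R$ for the restriction of $g$ to $[0,R]$. We set
\[
\rep_R(S)=\inf\{d_F(S,g_R)\mid g:\R\to E\text{ continuous and one-periodic}\}.
\]
This function is $1$-Lipschitz in $S$ for $d_F$. It can be bounded by cutting $S$ into similar pieces.

\begin{lemma}\label{lem:cut}
Suppose that $\|S(1)-S(0)\|\le\lambda$ and that $S$ is a concatenation of $M$ pieces, each within Fr\'echet distance $\lambda$ of the first. Then $\rep_M(S)\le\lambda$.
\end{lemma}

\begin{proof}
Let $0=z_0<\dots<z_M=1$ be the cuts. For $i\ge1$, the point $S(z_i)$ is within $\lambda$ of both $S(z_1)$ and $S(0)$, hence of every point of the segment joining them. Let a period of $g$ consist of the first piece followed by that segment. Each piece, followed by a constant path, is within $\lambda$ of this period.
\end{proof}

\begin{theorem}[Stability of roots]\label{thm:roots}
There is an absolute constant $C\ge2$ with the following property. Let $f,g$ be continuous one-periodic functions with values in a normed space. Let $M,N\in\N^*$, and let $\alpha$ be an increasing homeomorphism of $\R$ with $\alpha(y+M)=\alpha(y)+N$. If $M$ does not divide $N$, then
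\[
\inf_{k\in\N,\ k\ge2}\rep_k(f_1)\le C\,\|f\circ\alpha-g\|_\infty .
\]
\end{theorem}

The proof is in Appendix~\ref{app:roots}. For affine $\alpha$, it would suffice to average translates of $g$. In general, the two periodicities do not commute. One can imitate the Euclidean algorithm used for words, but each step increases the error. The point of the theorem is that the loss does not grow with $M$ and $N$.

\section{Identifiability of $N$ without noise}\label{sec:noiseless}

\begin{definition}
For $N\in\N^*$, let
\[
\rho_N(f)=\inf_{M\in\N,\ M>N}\rep_M(f_N).
\]
We call $\rho(f)=\rho_1(f)$ the \emph{primitivity radius} of $f$.
\end{definition}

The radius vanishes only when the number of periods is ambiguous from the outset.

\begin{proposition}\label{prop:zero}
We have $\rho(f)=0$ if and only if $f_1$ is a concatenation of at least two pieces at Fr\'echet distance zero from one another.
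\end{proposition}

\begin{proof}
Sufficiency follows from Lemma~\ref{lem:cut}. For necessity, we may assume that $f$ is not constant. For each $\eta>0$, we can cut $f_1$ into at least two pieces that are pairwise within $\eta$. The image of each piece then has diameter at least $\operatorname{diam}f(\R)-2\eta$. By uniform continuity, the lengths of the pieces stay bounded below as $\eta\to0$. Along a subsequence, their number is constant and the cuts converge. The limiting pieces are at distance zero, again by uniform continuity.
\end{proof}

For example, let $f$ be scalar, with all local minima equal to $0$ and successive local maxima $1,1,2,2$ in a period. This cyclic sequence is not a repetition, so $\rho(f)>0$. Yet $N$ periods of $f$ have the same diagram as $2N$ periods of a function with maxima $1,2$. This is the limitation of persistence diagrams pointed out in \cite[Section 3]{BCMR}. It does not affect the estimator below.

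\section{Recovery of $N$ under bounded noise}

We estimate $N$ by the largest number of repetitions compatible with the data at scale $\tau$:
\[
\hat N_\tau(S)=\sup\{M\in\N^*\mid \rep_M(S)\le\tau\}.
\]

\begin{theorem}\label{thm:main}
Let $S$ follow \eqref{eq:model}, and let $C$ be the constant of Theorem~\ref{thm:roots}.
\begin{enumerate}
\item[(i)] If $\epsilon\le\tau<\rho_N(f)-\epsilon$, then $\hat N_\tau(S)=N$.
\item[(ii)] For all $f$ and $N$, we have $\rho(f)/C\le\rho_N(f)\le\rho(f)$.
\item[(iii)] If $f$ is scalar, has finitely many local extrema per period, and is non-degenerate with separation $\delta$, then $\rho_N(f)\ge\delta/2$.
\end{enumerate}
In particular, $\hat N_\epsilon(S)=N$ whenever $\epsilon<\rho(f)/(2C)$, and also, in the setting of (iii), whenever $\epsilon<\delta/4$.
\end{theorem}

\begin{proof}
(i) We have $d_F(S,f_N)\le\epsilon$. Hence $\rep_N(S)\le\tau$, while $\rep_M(S)\ge\rho_N(f)-\epsilon>\tau$ for $M>N$.

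(ii) Concatenation gives $\rep_{kN}(f_N)\le\rep_k(f_1)$, whence the upper bound. For the lower bound, let $M>N$, so that $M$ does not divide $N$. Any increasing homeomorphism $\alpha:[0,M]\to[0,N]$ extends to $\R$ by $\alpha(y+M)=\alpha(y)+N$, without changing $\|f\circ\alpha-g\|_\infty$. Theorem~\ref{thm:roots} gives $\rho(f)\le C\,d_F(f_N,g_M)$ for every $g$.

(iii) We adapt the counting argument of \cite[Proposition 4]{BCMR}. Suppose that $d_F(f_N,g_M)<\delta/2$. After a small perturbation, $g$ has finitely many local extrema per period. As functions on a circle, $f_N$ and $g_M$ have diagrams $N\mu_f$ and $M\mu_g$ \cite[Proposition 1]{BCMR}. Diagrams are invariant under reparameterization, and their bottleneck distance is at most the uniform distance between the functions \cite{CEH}. So these two diagrams admit a matching of cost less than $\delta/2$.

Let $p$ be a point of $\mu_f$. By the definition of $\delta$, the points of $M\mu_g$ in the open ball $B(p,\delta/2)$ are exactly those matched to copies of $p$. Thus $M$ divides $N\mu_f(\{p\})$ for every $p$. By non-degeneracy, $M$ divides $N$, so $M\le N$.
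\end{proof}

The next proposition shows in which sense these noise levels are the best possible.

\begin{proposition}\label{prop:sharp}
\begin{enumerate}
\item[(i)] For all $f$, $N$, $\gamma$ and $\epsilon>\rho_N(f)/2$, some signal following \eqref{eq:model} with $(f,\gamma)$ also follows it with another pair that has more than $N$ periods.
\item[(ii)] For every $\delta>0$, there are non-degenerate scalar functions $f,g$, with separations at least $\delta$ and primitivity radii at least $\delta/2$, such that for every $N$ one signal is within $\delta/4$ of both $N$ periods of $f$ and $2N$ periods of $g$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) There are $g$, $M>N$ and $\gamma':[0,1]\to[0,M]$ with $\|f\circ\gamma-g\circ\gamma'\|_\infty<2\epsilon$. Take the average of these two functions.

(ii) Let $f$ interpolate linearly the values $0,2\delta,0,3\delta,0$ at $0,\frac14,\frac12,\frac34,1$. Let $g$ interpolate $0,\frac52\delta,0$ at $0,\frac12,1$. Their diagrams are $\{(0,2\delta),(0,3\delta)\}$ and $\{(0,\frac52\delta)\}$. This gives the claims on degeneracy and separation, and Theorem~\ref{thm:main}(iii) gives the radii. Finally, $|f(x)-g(2x)|\le\delta/2$, so we can take $S(t)=(f(Nt)+g(2Nt))/2$.
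\end{proof}

The estimator $\hat N_\epsilon$ never undercounts under \eqref{eq:model}. By (i), among estimators with this property, it has the best threshold for each individual $f$ and $N$. Part (ii) applies to arbitrary estimators. It shows that the critical noise level is exactly $\delta/4$ on the class of non-degenerate functions with separation at least $\delta$. On the class $\{f\mid\rho(f)\ge r\}$, the critical level lies between $r/(2C)$ and $r/2$.

\begin{remark}
The gain over $\delta/6$ can be arbitrarily large. The function $\rho_N$ is $1$-Lipschitz for the uniform norm, and $\sin(2\pi x)$ has separation $1$. So every continuous one-periodic $f$ within $1/4$ of this sine has $\rho_N(f)\ge1/4$, and $\hat N_\epsilon$ is correct for $\epsilon<1/8$. Such an $f$ may have arbitrarily small separation, or infinitely many extrema.
\end{remark}

\section{Practical adaptations of the estimator}\label{sec:practical}

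\subsection{A polynomial-time variant}

Let $E$ be a Euclidean space. Suppose that $S$ is piecewise linear, with $L$ edges whose images have length at most $\eta$. Let $\tilde N_\lambda(S)$ be the largest $M$ such that $S$ can be cut, at breakpoints, into $M$ pieces within Fr\'echet distance $\lambda$ of the first.

\begin{proposition}\label{prop:poly}
The number $\tilde N_\lambda(S)$ can be computed in polynomial time. If $2\epsilon+2\eta\le\lambda<\rho_N(f)-\epsilon$, then $\tilde N_\lambda(S)=N$.
\end{proposition}

\begin{proof}
For each choice of the first piece, join two later breakpoints when the path between them is within $\lambda$ of that piece. Then compute a longest path from the end of the first piece to the last breakpoint in this acyclic graph. This takes $O(L^3)$ tests in total, each of which needs $O(L^2)$ operations on points of $E$ \cite{AG}.

If a cut into $M$ pieces exists, Lemma~\ref{lem:cut} gives $\rep_M(f_N)\le\lambda+\epsilon<\rho_N(f)$, so $M\le N$. Conversely, the cuts $\gamma^{-1}(i)$ produce $N$ pieces that are pairwise within $2\epsilon$. Rounding the cuts down to breakpoints moves each piece by at most $\eta$ in $d_F$. The rounded cuts are distinct. Otherwise a whole period would lie on one edge, so $f$ would be within $2\epsilon+\eta$ of a constant, contradicting $\lambda<\rho_N(f)$.
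\end{proof}

For finely sampled signals, this variant tolerates noise up to $\rho_N(f)/3$.

\subsection{Incomplete periods}

Now let $\gamma$ map $[0,1]$ onto $[0,R]$, with $R$ real. We use
\[
\hat R_\tau(S)=\sup\{\lfloor R'\rfloor\mid R'>0,\ \rep_{R'}(S)\le\tau\}.
\]

\begin{proposition}\label{prop:real}
Suppose that $[0,1)$ is partitioned into $K$ intervals whose images under $f$ have diameter at most $\eta$. If $R\ge K$, $\epsilon\le\tau$ and $C(\tau+\epsilon+\eta)<\rho(f)$, then
\[
R-1<\hat R_\tau(S)<R+2 .
\]
\end{proposition}

\begin{proof}
The lower bound holds because $\rep_R(S)\le\tau$. Suppose that $\rep_{R'}(S)\le\tau$ and $M=\lfloor R'\rfloor\ge R+2$. Choose $r>\tau+\epsilon$ with $C(r+\eta)<\rho(f)$. There are a one-periodic $g$ and an increasing homeomorphism $\alpha:[0,R']\to[0,R]$ with $\|f\circ\alpha-g\|_\infty<r$.

Since $M>K$, there are integers $0\le i<j\le M$ and $n\ge0$ such that $\alpha(i)+n$ and $\alpha(j)$ lie in the same integer translate of one of the $K$ intervals. If $n=0$, then $g$ is within $r+\eta$ of a constant, so $\rho(f)\le2r+\eta$, which is false. Hence $n\ge1$.

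The restrictions of $f$ to $[\alpha(i),\alpha(j)]$ and $[\alpha(i),\alpha(i)+n]$ are within Fr\'echet distance $\eta$. By periodic extension, we obtain an increasing homeomorphism $\beta$ of $\R$ with $\beta(y+j-i)=\beta(y)+n$ and $\|f\circ\beta-g\|_\infty\le r+\eta$. By Theorem~\ref{thm:roots}, $q=n/(j-i)$ is an integer. Replacing $\beta(y)$ with $\max_{b\in\Z}(\beta(y+b)-bq)$, we may assume that $\beta(y+1)=\beta(y)+q$.

Between $0$ and $M$, the function $\alpha-\beta$ decreases by $qM-\alpha(M)\ge2$. So there are $a\in\Z$ and $y_1<y_2$ at which it equals $a$ and $a-1$ respectively. Take an integer $M'\ge\max(2,y_2-y_1)$. Define $\alpha'=\alpha$ on $[y_1,y_2]$ and $\alpha'=\beta+a-1$ on $[y_2,y_1+M']$. This map extends to a homeomorphism with $\alpha'(y+M')=\alpha'(y)+qM'-1$. As $M'$ does not divide $qM'-1$, Theorem~\ref{thm:roots} gives $\rho(f)\le C(r+\eta)$, a contradiction.
\end{proof}

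\begin{remark}
A record whose length is of order $K$ can be necessary. In $\mathbb C^2$ with the maximum norm, take $f(x)=(e^{2\pi i(2q+1)x},e^{4\pi ix})$ and $g(x)=(e^{2\pi iqx},e^{2\pi ix})$, with $q\in\N^*$. Each has coprime winding numbers, hence primitivity radius at least $1$. For fixed $\eta$, we can take $K=O(q)$. However, $\|f(x)-g((2+1/q)x)\|\le\epsilon$ for $0\le x\le\epsilon q/(2\pi)$. On such a record, the number of periods is ambiguous by a factor of two.
\end{remark}

\section{Conclusion and perspectives}

Up to an absolute constant, the noise level at which periods can still be counted is the distance from one period to the repeated curves. This holds for all continuous functions, in any dimension and for any $N$.

Three questions remain. Our proof of Theorem~\ref{thm:roots} is by compactness and gives no numerical value for $C$. In particular, we do not know whether $\rho_N(f)=\rho(f)$ always holds. We also do not know whether the threshold $\rho_N(f)/2$ can be reached in polynomial time. Finally, we have not studied the accuracy of the cuts as an odometric sequence in the sense of \cite{BCMR}.

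\appendix
\section{Proof of Theorem~\ref{thm:roots}}\label{app:roots}

Suppose that the theorem fails. After rescaling the norms, we have for each $\nu\in\N^*$ data $(E,f,g,M,N,\alpha)$ with
\[
M\nmid N,\qquad \|f\circ\alpha-g\|_\infty\le1,\qquad \rho(f)=\nu .
\]
The \emph{cost} of an increasing homeomorphism $\phi$ of $\R$ is $\|f\circ\phi-f\|_\infty$. Cost is subadditive under composition and invariant under inversion. If a homeomorphism agrees at each point with one of several maps, its cost is at most the largest of their costs. This applies to maxima, to minima, and to two maps patched at a point where they agree. The translation $T(x)=x+1$ has cost zero.

For infinitely many $\nu$, we will cut $[0,1]$ into at least two pieces, each the image of the first under a map whose cost is bounded independently of $\nu$. By Lemma~\ref{lem:cut}, this contradicts $\rho(f)=\nu$.

Section~\ref{a:uncross} produces intervals $H_s$ of candidate cuts. Section~\ref{a:sizes} introduces a way to compare intervals up to bounded cost. Section~\ref{a:scale} shows that a cut can be moved across $H_s$ in negligible steps, and Section~\ref{a:cuts} chooses the cuts.

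\subsection{Candidate cuts}\label{a:uncross}

Here $\nu$ is fixed. Write $M/N=m/n$ in lowest terms, so that $m\ge2$. For $i\in\Z$, let
\[
x_i(y)=\max\{\alpha(y+b)+a\mid a,b\in\Z,\ am+bn\le i\}.
\]
Replacing $(a,b)$ with $(a+N,b-M)$ changes neither the term nor the constraint. So $x_i$ is a maximum of finitely many increasing homeomorphisms, and is one itself. From the definition,
\[
\|f\circ x_i-g\|_\infty\le1,\qquad x_i\le x_{i+1},\qquad x_{i+m}=Tx_i,\qquad x_{i+n}=x_iT .
\]
Every map $x_ix_{i'}^{-1}$ therefore has cost at most $2$. The maps $\phi_{s,j}=x_{s-j}x_{-j}^{-1}$ are nondecreasing in $s$ and satisfy
\[
\phi_{0,j}=\id,\qquad \phi_{s+m,j}=T\phi_{s,j},\qquad \phi_{s,j+n}=\phi_{s,j},\qquad \phi_{s,j+m}=T^{-1}\phi_{s,j}T .
\]

We call a map of the form $c=\phi_{s,j}\phi_{s,j'}^{-1}$ a \emph{slip}. A slip has cost at most $4$ and commutes with $T^n$. It moves points by at most $1$, because $T^k\le\phi_{s,j}\le T^{k+1}$ for $k=\lfloor s/m\rfloor$. It also has a fixed point. Indeed, $m$ and $n$ are coprime, so the $n$-periodic functions $\phi_{s,j}-\id$ and $\phi_{s,j'}-\id$ are translates of each other. Their difference has mean zero, and so vanishes somewhere.

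Let $p_{s,j}=\phi_{s,j}(0)$, and let $H_s$ be the convex hull of the finite set $\{p_{s,j}\mid j\in\Z\}$. Then $H_0=\{0\}$ and $H_m=\{1\}$. We have $p_{s+t,j+t}=x_{s-j}(x_{-j-t}^{-1}(0))$. This sequence is nondecreasing in $t$ and tends to $\pm\infty$ as $t\to\pm\infty$. The same formula shows that, for $t\ge0$,
\begin{equation}\label{eq:transport}
x_{s'-j}x_{s-j}^{-1}\ \text{ maps }\ [p_{s,j},p_{s+t,j+t}]\ \text{ onto }\ [p_{s',j},p_{s'+t,j+t}].
\end{equation}

\subsection{Sizes of intervals}\label{a:sizes}

Fix a free ultrafilter on $\N^*$. From now on, points, indices, maps and finite families are sequences indexed by $\nu$. A relation between them is said to hold if it holds for almost all $\nu$, that is, on a set of the ultrafilter. A member of a family is any choice of one member for each $\nu$, and the cardinality of a finite family may depend on $\nu$. The exponents $i,k$ of sizes and group elements below are ordinary integers, independent of $\nu$.

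Let $G$ be the group of sequences of increasing homeomorphisms with bounded cost. The orbit $\Omega=G\cdot0$ is totally ordered. For $p\le q$ in $\Omega$, the \emph{size} $\sz{p,q}$ of $[p,q]$ is the $G$-orbit of the pair $(p,q)$. Define
\[
\sz{p,q}\sz{q,w}=\sz{p,w}.
\]
Any two sizes can be multiplied, since $G$ is transitive on $\Omega$. The product is well defined, by patching at $q$. Sizes thus form a monoid, possibly non-commutative, with identity $\one=\sz{0,0}$. We write $a\le b$ if an interval of size $a$ is contained in one of size $b$.

\begin{lemma}\label{lem:sizes}
The relation $\le$ is a total order. We have $a\le b$ if and only if $b=ax$ for some $x$, and if and only if $b=x'a$ for some $x'$. Multiplication is nondecreasing in each factor. If $a<b$ and $a'<b'$, then $aa'<bb'$. In particular, $a<b$ implies $a^k<b^k$ for $k\ge1$.
\end{lemma}

\begin{proof}
The relation is transitive. It is total because two intervals can be moved to a common left endpoint.

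For antisymmetry, suppose that $\beta[p,q]\subset[p',q']\subset\beta'[p,q]$ with $\beta,\beta'\in G$. Take $\psi,\psi'\in G$ with $\psi(p)=p'$ and $\psi'(q)=q'$. Then $\max(\min(\beta,\psi),\min(\beta',\psi'))$ maps $p$ to $p'$ and $q$ to $q'$.

The two factorizations follow by aligning left or right endpoints, and they imply monotonicity. Finally, suppose that $aa'=bb'=\sz{p,w}$. Split $[p,w]$ at $q$ into sizes $a,a'$, and at $q'$ into sizes $b,b'$. Then $a<b$ forces $q<q'$, whereas $a'<b'$ forces $q'<q$.
\end{proof}

A set $Z$ of points is \emph{uniform} if each $z\in Z$ equals $\psi_z(0)$, for a map $\psi_z$ whose cost is bounded independently of $z$ and $\nu$. The points $p_{s,j}$ and their images under slips form a uniform set. We use two elementary principles.
\begin{enumerate}
\item[(P1)] A finite family of intervals $[z,z']$ with endpoints in a uniform set has members of largest and of smallest size. To find them, maximize or minimize $\psi_z^{-1}(z')$ for each $\nu$.
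\item[(P2)] Suppose that every member of a finite family of intervals is equal to (or contained in) an image of a given interval under $G$. Then the maps can be chosen with a common bound on their costs. To see this, apply the hypothesis to the member that needs the largest cost for each $\nu$.
\end{enumerate}

Write $a\lesssim b$ if $a\le b^k$ for some $k$. We say that $a$ \emph{absorbs} $d$ if $ad=da=a$. By Lemma~\ref{lem:sizes}, every size larger than $a$ then absorbs $d$ too. We say that $a$ \emph{normalizes} $d$ if $da\le ad^k$ and $ad\le d^ka$ for some $k$. The sizes that normalize $d$ are closed under products, and they include all sizes at most $d$.

\begin{lemma}\label{lem:local}
Suppose that $a$ normalizes $d$, and that some $b\lesssim a$ satisfies $bd=b$ or $db=b$. Then $a$ absorbs $d$.
\end{lemma}

\begin{proof}
By symmetry, assume that $bd=b$. Then $a^id=a^i$ for some $i\ge1$. Moving the factors $d$ to the right gives $(ad)^i\le a^id^k=a^i$ for some $k$. By Lemma~\ref{lem:sizes}, $ad=a$. Since $a$ normalizes $d$, it follows that $da=a$.
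\end{proof}

We now name the sizes that matter. Let $P=\sz{0,1}$. Let $\Lambda$ be the largest size $\sz{p,c(p)}$, where $c$ is a slip, $p$ is one of the $p_{s,j}$, and $c(p)\ge p$. It exists by (P1), since there are finitely many such intervals up to translation by $n$. The endpoints of $H_s$ are related by a slip, so every $H_s$ has size at most $\Lambda$. Also $\Lambda\le P^2$, since slips move points by at most $1$.

By \eqref{eq:transport}, $v_j=\sz{p_{s,j},p_{s+1,j+1}}$ does not depend on $s$. Let $u$ be the smallest of the $v_j$. We have $v_j=\sz{0,p_{1,j+1}}=\sz{p_{-1,j},0}$, with $p_{1,j+1}\in H_1$ and $p_{-1,j}\in H_{-1}$. Hence
\begin{equation}\label{eq:steps}
v_j=ux=x'u\qquad\text{for some }x,x'\le\Lambda .
\end{equation}

\subsection{A negligible scale}\label{a:scale}

Let $\M$ be the monoid generated by $u$ and all sizes at most $\Lambda$.

\begin{proposition}\label{prop:scale}
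There is a size $d\le\Lambda$ with the following properties.
\begin{enumerate}
\item[(i)] Any finite family of intervals of size at most $\Lambda^2$, with endpoints in a uniform set, can be subdivided by a finite uniform set into pieces of size at most $d$.
\item[(ii)] Every $a\in\M$ with $u\Lambda\lesssim a$ absorbs $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $\Lambda=\one$, take $d=\one$. Assume that $\Lambda>\one$.

\medskip\noindent\emph{Step 1: a chain from $\Lambda$ to $\one$.}
Let the slip $c$ and the point $p_{s,j}$ attain $\Lambda$, and put $w_t=p_{s+t,j+t}$. The component of $\{x\mid c(x)>x\}$ containing $w_0$ is bounded, since the fixed points of $c$ form a nonempty $n$-periodic set. Replace $c$ by the identity outside this component. Set
\[
e_t=\sz{w_t,c(w_t)},\qquad J_t=\sz{w_t,w_{t+1}}=v_{j+t}.
\]
Splitting $[w_t,c(w_{t+1})]$ at $c(w_t)$ or at $w_{t+1}$ gives
\begin{equation}\label{eq:chain}
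e_tJ_t=J_te_{t+1},\qquad\text{and we have}\qquad e_t\le e_0=\Lambda .
\end{equation}
Write $e_t=\sz{0,q_t}$ with $q_t=\psi_{w_t}^{-1}(c(w_t))$. The $q_t$ form a uniform set, and for each $\nu$ only finitely many of them are nonzero.

\medskip\noindent\emph{Step 2: definition of $d$ and proof of (i).}
Call $u$ and the $e_t$ the \emph{basic} sizes. They are the sizes $\sz{0,\psi(0)}$, for $\psi$ in a finite family of maps with a common bound on their costs. If $\psi,\psi'$ correspond to $a,b$, then
\[
ab=\sz{0,\psi\psi'(0)}=\sz{(\psi\psi')^{-1}(0),0}.
\]
Using (P1), let $d_0$ be the largest size of an interval whose set of endpoints has one of the forms
\[
\{q_t,q_{t+1}\},\qquad\{\psi\psi'(0),\psi'\psi(0)\},\qquad\{(\psi\psi')^{-1}(0),(\psi'\psi)^{-1}(0)\}.
\]
Put $d=\min(d_0,\Lambda)$. As $d_0$ is attained, at least one inequality of the following forms holds, with $a,b$ basic:
\begin{equation}\label{eq:attained}
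e_td\le e_{t\pm1},\qquad ba\,d\le ab,\qquad d\,ba\le ab .
\end{equation}
On the other hand, all basic $a,b$ satisfy
\begin{equation}\label{eq:comm}
ab\le ba\,d^2,\qquad ab\le d^2\,ba .
\end{equation}
This is clear if $d=d_0$, if $a=b$, or if $d=\Lambda$ and $a,b\le\Lambda$. There remains the case $d=\Lambda$, $\{a,b\}=\{u,e_t\}$. Here $ue_t\le u\Lambda$ and $e_tu\le\Lambda u$, while \eqref{eq:steps} and \eqref{eq:chain} give
\[
e_tu\le J_te_{t+1}\le u\Lambda^2,\qquad ue_t\le e_{t-1}J_{t-1}\le\Lambda^2u .
\]
These four bounds imply \eqref{eq:comm}.

Let $Q$ be the set of those $q_t$ that lie in $[0,q_0]$. Since the sequence $q_t$ goes from $q_0$ to $0$, each gap of $Q$ lies between some $q_t$ and $q_{t+1}$. So $Q$ subdivides $[0,q_0]$ into pieces of size at most $d$. The set $Q\cup\psi_{q_0}(Q)$ does the same for an interval of size $\Lambda^2$. Transporting this subdivision by (P2) proves (i).

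Any $x\le\Lambda$ equals $\sz{0,p}$ for some $p\in[0,q_0]$. The neighbours of $p$ in $Q$ give $t,t'$ such that
\begin{equation}\label{eq:dense}
x=e_tx'\ \text{ with }x'\le d,\qquad\text{and}\qquad x\le e_{t'}\le xd .
\end{equation}
In particular, some basic $e$ satisfies $d\le e\le d^2$. For basic $a$, \eqref{eq:comm} then gives $da\le ea\le ad^4$ and $ad\le ae\le d^4a$. Together with \eqref{eq:dense}, this shows that every element of $\M$ normalizes $d$.

Every $b\in\M$ satisfies $b\lesssim u\Lambda$. By Lemma~\ref{lem:local}, (ii) will follow once we rule out the possibility that
\begin{equation}\label{eq:rigid}
bd>b\quad\text{and}\quad db>b\qquad\text{for all }b\in\M .
\end{equation}
Assume \eqref{eq:rigid}. In particular, $d>\one$.

\medskip\noindent\emph{Step 3: an ordered group.}
For $p,q\in\Omega$, write $p\approx q$ if the size $x$ of the interval between them satisfies $x^k<d$ for all $k$. This is a $G$-invariant equivalence relation with convex classes. For $\phi\in G$, let $\sg(\phi,p)$ be $0$ if $\phi(p)\approx p$, and the sign of $\phi(p)-p$ otherwise. We claim that
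\begin{equation}\label{eq:sign}
\sg(\phi,p)=\sg(\phi,q)\qquad\text{whenever }b=\sz{p,q}\in\M .
\end{equation}

Suppose first that $\sg(\phi,q)=1$ and $\sg(\phi,p)\le0$. Put $x=\sz{q,\phi(q)}$, so that $d\lesssim x$. For every $i\ge1$, either $\phi^i(p)\le p$ or $\phi^i(p)\approx p$. Hence
\[
bx^i=\sz{p,\phi^i(q)}\le db\le bd^k ,
\]
with $k$ independent of $i$. For large $i$, this gives $(bd^k)d\le bd^k$, contradicting \eqref{eq:rigid}. The case $\sg(\phi,p)=-1$, $\sg(\phi,q)\ge0$ is the mirror image. Replacing $\phi$ by $\phi^{-1}$ covers the remaining cases, which proves \eqref{eq:sign}.

Let $G_0$ be the group generated by the $\psi\in G$ with $\psi(0)\ge0$ and $\sz{0,\psi(0)}\in\M$. It contains the subgroup $G_1=\{\phi\in G\mid\phi(0)\approx0\}$. For a generator $\psi$ and any $\phi\in G$, \eqref{eq:sign} gives
\[
\sg(\psi^{-1}\phi\psi,0)=\sg(\phi,\psi(0))=\sg(\phi,0).
\]
Thus $G_1$ is normal in $G_0$, and ordering $\Gamma=G_0/G_1$ by the position of $\phi(0)$ gives a total order invariant under left and right multiplication.

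For $a=\sz{0,\psi(0)}\in\M$, put $\bar a=\psi G_1$. This is well defined, by \eqref{eq:sign} applied to maps fixing $0$. The map $a\mapsto\bar a$ is multiplicative and nondecreasing, its image generates $\Gamma$, and $\bar a>1$ exactly when $d\lesssim a$. Moreover, each element of $[1,\bar\Lambda]$ is $\bar x$ for some $x\le\Lambda$.

\medskip\noindent\emph{Step 4: $\Gamma$ is abelian.}
Let $D\subset L$ be the convex subgroups generated by $\bar d$ and by $\bar\Lambda$. We first note that
\begin{equation}\label{eq:max}
\text{if $\bar\Lambda$ commutes with all of $L$, then it commutes with $\bar u$.}
\end{equation}
Indeed, \eqref{eq:steps} and \eqref{eq:chain} then give $\bar u^{-1}\bar\Lambda\bar u=\bar e_1\le\bar\Lambda$ and $\bar u\bar\Lambda\bar u^{-1}=\bar e_{-1}\le\bar\Lambda$.

By the end of Step 3, every element of $\Gamma$ greater than $1$ has a power at least $\bar d$. So $D$ is Archimedean. It is also the smallest nontrivial convex subgroup, hence normal. By H\"older's theorem, an Archimedean ordered group embeds as an ordered group in $(\R,+)$, and its order-preserving automorphisms are then multiplications by positive numbers \cite[Chapter IV]{Fuc}. We embed $D$ so that $\bar d$ corresponds to the number $1$.

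We show that $D$ is central. By \eqref{eq:dense}, $\Gamma$ is generated by $D$ and the images of the basic sizes. If $L=D$, the $\bar e_t$ lie in the abelian group $D$. Conjugation by $\bar u$ fixes $\bar\Lambda\ne1$ by \eqref{eq:max}, so it fixes all of $D$. If $L\ne D$, then $d^k\le\Lambda$ for all $k$, and \eqref{eq:dense} provides some $\bar e_t$ between $\bar d^{k-1}$ and $\bar d^k$. Suppose that conjugation by $\bar a$, with $a$ basic, acts on $D$ as multiplication by $\theta$. Then \eqref{eq:comm} gives $|\theta-1|(k-1)\le2$ for all $k$, so $\theta=1$.

By \eqref{eq:comm}, $\Gamma/D$ is abelian. As $D$ is central, the commutator
\[
\omega(\xi,\xi')=\xi^{-1}\xi'^{-1}\xi\xi'\in D\subset\R
\]
is a homomorphism in each variable. For basic $a$, \eqref{eq:comm} and \eqref{eq:dense} show that $|\omega(\cdot,\bar a)|\le2$ on $[1,\bar\Lambda]$. If $\omega(\bar\Lambda,\bar a)=0$, the homomorphism $\omega(\cdot,\bar a)$ is therefore bounded on $L=\bigcup_{k\in\Z}\bar\Lambda^k[1,\bar\Lambda]$, and so vanishes on $L$.

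Applying this to $a=e_0=\Lambda$, we find that $\bar\Lambda$ commutes with $L$. By \eqref{eq:max}, it commutes with $\bar u$ as well. So $\omega(\bar\Lambda,\bar a)=0$ for every basic $a$, and each $\bar a$ commutes with $L$. Hence $L$ is central. Since $\Gamma$ is generated by $L$ and $\bar u$, it is abelian.

\medskip
Now \eqref{eq:chain} gives $\bar e_t=\bar e_{t+1}$ for every $t$. Each of the inequalities in \eqref{eq:attained} then implies $\bar d\le1$, whereas $\bar d>1$. So \eqref{eq:rigid} is false, which proves (ii).
\end{proof}

\subsection{Choice of the cuts}\label{a:cuts}

It suffices to cut $[0,1]$ into at least two intervals of equal size. By (P2), they are then images of the first one under maps of uniformly bounded cost, which is the contradiction we seek. Let $d$ be given by Proposition~\ref{prop:scale}.

\medskip\noindent\textbf{Case 1: $u\le\Lambda$.}
We cut $[0,1]$ into two pieces. Every size $a$ with $\Lambda\lesssim a$ absorbs $d$, by Proposition~\ref{prop:scale}(ii) applied to $\min(a,\Lambda)$. By \eqref{eq:steps}, the intervals $[p_{s,s},p_{s+1,s+1}]$, $0\le s<m$, have size at most $\Lambda^2$. So a finite uniform set $Z$, containing $0$ and $1$, subdivides $[0,1]$ into pieces of size at most $d$.

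As $\psi_0(0)=0$ and $\psi_1(1)>1$, there are consecutive $z<z'$ in $Z$ with $\psi_z(z)\le1<\psi_{z'}(z')$. For $h=\sz{0,z}$, this gives
\[
h^2\le P\le(hd)^2 .
\]
Let $a=\max(h,d)$. Then $\Lambda\le P^2\le a^8$, so $a$ absorbs $d$. If $a=h$, we obtain $P=h^2$. If $a=d$, then $d^2=d$ and $P\le d\le\Lambda\le P^2\le d$. Hence $P^2=P^4$, and $P=P^2$ by Lemma~\ref{lem:sizes}. In both cases $P$ is a square, as required.

\medskip\noindent\textbf{Case 2: $\Lambda<u$.}
We cut $[0,1]$ into $m$ pieces. Here $u$ absorbs $d$. Since every $v_j$ exceeds the size of $H_s$, the interval $H_{s+1}$ lies strictly to the right of $H_s$. By Proposition~\ref{prop:scale}(i), there are finite sets $Z_s\subset H_s$, for $0\le s\le m$, that contain the $p_{s,j}$, have gaps of size at most $d$, and have a uniform union $Z$.

Replacing $\psi_z$ by $\max\{\psi_{z'}\mid z'\in Z,\ z'\le z\}$, we may assume that $\psi_z$ is nondecreasing in $z$. Put $\ell(z,z')=\psi_z^{-1}(z')$. This number is nonincreasing in $z$ and increasing in $z'$, and $\sz{z,z'}=\sz{0,\ell(z,z')}$ for $z\le z'$.

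A \emph{route} is a sequence $(z_s)_{s=0}^m$ with $z_s\in Z_s$, and its \emph{steps} are the intervals $[z_s,z_{s+1}]$. Every route goes from $0$ to $1$. For each $\nu$, set
\[
\lambda^-=\max_{\text{routes}}\ \min_s\ \ell(z_s,z_{s+1}),\qquad
\lambda^+=\min_{\text{routes}}\ \max_s\ \ell(z_s,z_{s+1}),
\]
and let $h=\sz{0,\lambda^-}$. The route $(p_{s,s})$ shows that $h\ge u$. So $h$ absorbs $d$.

\medskip\noindent\emph{Claim: $\sz{0,\lambda^+}\le h$.}
Suppose not. Starting from $z_0=0$, let $z_{s+1}$ be the largest point of $Z_{s+1}$ with $\ell(z_s,z_{s+1})<\lambda^+$. By the definition of $\lambda^+$, we reach an index $s_2\le m$ for which $Z_{s_2}$ has no such point. Put $z_{s_2}=\min H_{s_2}$, and let $s_1<s_2$ be the last index with $z_{s_1}=\max H_{s_1}$.

The step ending at $z_{s_2}$ has size at least $\sz{0,\lambda^+}>h$. For $s_1\le s<s_2-1$, the point $z_{s+1}$ has a successor in $Z_{s+1}$, and therefore
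\[
\sz{z_s,z_{s+1}}\,d\ge\sz{0,\lambda^+}>h=hd .
\]
Thus $I=[\max H_{s_1},\min H_{s_2}]$ is cut into $\kappa=s_2-s_1$ intervals of size greater than $h$.

Now start again, and let $z_{s+1}$ be the smallest point of $Z_{s+1}$ with $\ell(z_s,z_{s+1})>\lambda^-$. This fails at some index $s_4\le m$. Put $z_{s_4}=\max H_{s_4}$, and let $s_3<s_4$ be the last index with $z_{s_3}=\min H_{s_3}$. Using predecessors in place of successors, we see that $I'=[\min H_{s_3},\max H_{s_4}]$ is cut into $\kappa'=s_4-s_3$ intervals of size at most $hd=h$.

For every $j$, we have $I\subset[p_{s_1,j},p_{s_2,j+\kappa}]$ and $I'\supset[p_{s_3,j},p_{s_4,j+\kappa'}]$. By \eqref{eq:transport}, the interval $[p_{j,j},p_{j+\kappa,j+\kappa}]$ contains an image of $I$, and $[p_{j,j},p_{j+\kappa',j+\kappa'}]$ is contained in an image of $I'$, under maps of cost at most $2$.

Let $j$ run through the multiples of $\kappa$, and then through those of $\kappa'$. We find that $[0,p_{\kappa\kappa',\kappa\kappa'}]$ contains $\kappa\kappa'$ intervals of size greater than $h$ with disjoint interiors. The same interval is divided, by at most $\kappa\kappa'-1$ points, into pieces of size at most $h$. For almost every $\nu$, one of the former intervals has no dividing point in its interior, and so lies in one of the latter pieces. This is a contradiction, and the claim follows.

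\medskip\noindent\emph{A route with equal steps.}
Among the routes with $\ell\ge\lambda^-$ at every step, let $(A_s)$ minimize $\sum_sA_s$. Suppose that $A_{s+1}\ne\min H_{s+1}$. Replacing $A_{s+1}$ by its predecessor preserves the constraint on the next step, so it must violate the constraint on the step from $A_s$. Hence $\sz{A_s,A_{s+1}}\le hd=h$ in that case.

By the claim, there is a route $(B'_s)$ whose steps all have size at most $h$. Put $B_s=\max(A_s,B'_s)$. A step of $B$ lies either in a step of $B'$, or in a step of $A$ with $A_{s+1}>B'_{s+1}\ge\min H_{s+1}$. So all steps of $B$ have size at most $h$.

Finally, define $z_s\in Z_s\cap[A_s,B_s]$ backwards from $z_m=1$. Given $z_{s+1}$, let $z_s$ be the largest point of that set with $\ell(z_s,z_{s+1})\ge\lambda^-$. Such a point exists, because $A_s$ qualifies. The step $[z_s,z_{s+1}]$ has size at least $h$. If $z_s=B_s$, it lies in a step of $B$, so its size is at most $h$. Otherwise, the successor $z'$ of $z_s$ satisfies $\ell(z',z_{s+1})<\lambda^-$, and the size is at most $dh=h$.

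All $m\ge2$ steps of this route therefore have size $h$. This completes the proof of Theorem~\ref{thm:roots}. \qed

\end{document}
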